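\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condi}{Condition}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\KL}{{\rm KL}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\X}{{\cal X}}
\newcommand{\Xh}{\hat{\cal X}}

\begin{document}
\title{Guessing a Memoryless Source Subject to Distortion:\\ A Rational--Irrational Dichotomy for the R\'enyi Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For guessing subject to distortion, Saito and Matsushima bounded the normalized logarithm of the optimal $\rho$-th guessing moment from both sides in terms of a minimum R\'enyi entropy. For finite alphabets and blocklength $n$, their two bounds are $\log n+O(1)$ apart. We ask whether a stationary memoryless source can use up this whole distance, and show that the answer depends on whether $\rho$ is rational. For every rational $\rho>0$, an explicit source, whose guessing exponent is zero, meets the converse bound up to a constant. For every irrational $\rho>0$ and every such source, with or without side information, $\log n$ can be replaced by $\gamma\log n$ for some $\gamma<1$. No single $\gamma<1$ serves all sources: for every $\rho>0$, each of the coefficients $1/2,3/4,5/6,\ldots$ occurs at positive rate. We also show that a positive number is the slope of a straight segment of Marton's error exponent, for some finite-alphabet source and distortion criterion, if and only if it is rational.
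\end{abstract}

\section{Introduction}
\subsection{Prior Work and Research Motivation}
In guessing subject to distortion, reproductions are proposed one at a time until one of them is within distortion $D$ of a random variable $X$. The cost is the moment $\mathbb{E}[G(X)^\rho]$ of the number $G(X)$ of proposals, where $\rho>0$. Three lines of work form the background of this paper.
\begin{itemize}
\item[1)] Arikan \cite{Arikan} bounded the lossless guessing moment by the {\it R\'enyi entropy}, and Sason and Verd\'u \cite{Sason} sharpened his bounds. Arikan and Merhav \cite{AM} introduced distortion and found the {\it exponent} of the moment for memoryless sources.
\item[2)] Saito and Matsushima \cite{SM} gave {\it one-shot} bounds in terms of the least R\'enyi entropy of a reproduction within distortion $D$. Their converse differs from their achievability bound by a {\it doubly logarithmic} function of the alphabet size, which is $\log n+O(1)$ at blocklength $n$. A term of the same kind remains in later work on asynchronous guessing \cite{Kuzuoka} and soft guessing \cite{SJ}.
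\item[3)] In lossy compression, Marton \cite{Marton} found the {\it error exponent}, which can be nonconvex and even discontinuous \cite{Ahlswede,Jitsumatsu}. {\it Logarithmic corrections} have been determined, under regularity assumptions, for average distortion \cite{ZYW} and for a fixed excess-distortion probability \cite{Tan}.
\end{itemize}
These results do not say where a memoryless source lies between the two bounds of \cite{SM}. In lossless compression, the analogous gap between the entropy and the optimal one-to-one code length is $\frac12\log n+O(1)$ for nonuniform memoryless sources \cite{SV}. One might therefore expect half of the term to be superfluous. This leads to our question.
\begin{itemize}
\item[($\clubsuit$)] Can a {\it stationary memoryless} source meet the converse bound of \cite{SM} up to an additive constant?
\end{itemize}
We prove that the answer to ($\clubsuit$) is yes if $\rho$ is rational and no if $\rho$ is irrational.

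\subsection{Contributions}
Our first contribution is a one-shot formula. Up to a constant depending only on $\rho$, the gap between the achievability bound and the optimum is itself a R\'enyi entropy. It measures over how many dyadic scales of list length the guessing cost is spread.

Our second and main contribution is the answer to ($\clubsuit$) for finite alphabets. For rational $\rho$ we give an explicit source, with guessing exponent zero, whose gap is $\log n+O(1)$. For irrational $\rho$, every source has gap at most $\gamma\log n+O(1)$ for some $\gamma<1$. The latter statement needs no regularity assumption. Its proof combines a positivity argument with Ax's theorem on functional transcendence \cite{Ax}. The same argument determines the possible slopes of straight segments of Marton's exponent.

Our third contribution concerns intermediate values. Under a regularity condition, the gap is $(1-1/m)\log n+O(1)$, where $m$ is the order of contact of Marton's exponent with its supporting line of slope $\rho$. Every even $m$ occurs for every $\rho$. Thus $\gamma$ must depend on the source.

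\subsection{Organization of the Paper}
Definitions are in Sec.~\ref{setup}, and the results on which we build are in Sec.~\ref{prev}. The theorems are stated in Sec.~\ref{main} and proved in Sec.~\ref{proofs}. Side information is added in Sec.~\ref{ext}. Three covering estimates are proved in the Appendix.

\section{Problem Setup}\label{setup}
Let $X\sim P$ take values in a finite set $\X$, and let $\Xh$ be a finite reproduction alphabet. As in \cite{SM}, the distortion measure $d:\X\times\Xh\to[0,\infty)$ satisfies $\min_{\hat x}d(x,\hat x)=0$ for all $x$. Given $D\ge0$, we call $(P,d,D)$ a {\it model} and each set $\{x:d(x,\hat x)\le D\}$ a {\it ball}. Letters of probability zero are discarded. Logarithms are natural unless marked otherwise, and
\[
\alpha:=\frac1{1+\rho},\qquad H_\alpha(\pi):=\frac1{1-\alpha}\log\sum_j\pi_j^\alpha .
\]

\begin{defi}
A $D$-admissible strategy is a list $\hat x(1),\hat x(2),\ldots$ whose balls cover $\X$. Its guessing function is $G(x):=\min\{i:d(x,\hat x(i))\le D\}$. We write $\mathsf G_\rho(X)$ for the minimum of $\mathbb E[G(X)^\rho]$ over such lists.
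\end{defi}

\begin{defi}
Following \cite{SM}, let $\mathbb H^D_\alpha(X)$ be the infimum of $H_\alpha(P_{\hat X})$ over all $P_{\hat X|X}$ with $d(X,\hat X)\le D$ almost surely. The {\it gap} is
\[
\Delta_\rho(X):=\mathbb H^D_\alpha(X)-\frac1\rho\log\mathsf G_\rho(X).
\]
\end{defi}

\begin{defi}
For real $M\ge0$, $\epsilon(M)$ is the least probability left uncovered by at most $M$ balls.
\end{defi}

For blocks, $X^n\sim P^n$, a ball is defined by $d_n(x^n,\hat x^n):=\sum_i d(x_i,\hat x_i)\le nD$, and we write $\epsilon_n$ for $\epsilon$. Estimates involving $n$ are for large $n$. The positive constants $c,C$ may change from line to line. They may depend on the model and on $\rho$, but not on $n$. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{Previous Study}\label{prev}
\begin{theorem}[\cite{SM}]\label{thSM}
For every model and every $\rho>0$,\footnote{The proof in \cite{SM} takes the greedy list to majorize all other lists. This can fail: for six equiprobable points and the balls $\{1,2,3\}$, $\{4,5,6\}$, $\{2,3,4,5\}$, the greedy cells have sizes $4,1,1$, against $3,3$. The theorem is unaffected. It follows by applying the bounds of \cite{Arikan} to the reproduction, together with $\sum_{i\le K}1/i\le\log_2(1+K)$.}
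\[
0\le\Delta_\rho(X)\le\log\log_2(1+\min\{|\X|,|\Xh|\}).
\]
In particular, $0\le\Delta_\rho(X^n)\le\log n+O(1)$.
\end{theorem}

For a distribution $T$ on $\X$, let $R(T)$ be its rate-distortion function at level $D$, and let $\KL$ denote relative entropy. Put
\[
\phi(T):=\rho R(T)-\KL(T\|P),\qquad E:=\max_T\phi(T),\qquad
F(r):=\min_{T:R(T)\ge r}\KL(T\|P).
\]
The function $F$ is Marton's exponent \cite{Marton}, and $r\mapsto\rho r-E$ is its supporting line of slope $\rho$.

\begin{theorem}[\cite{AM}]
For every model and every $\rho>0$, $\lim_{n\to\infty}\frac1n\log\mathsf G_\rho(X^n)=E$.
\end{theorem}

\section{Main Results}\label{main}
\subsection{One-Shot Formula for the Gap}
For $j=0,1,2,\ldots$, define
\[
a_j:=2^{j\rho}\epsilon(2^j-1),\qquad \pi_j:=\frac{a_j}{\sum_i a_i}.
\]

\begin{theorem}\label{thOne}
For every model, with constants depending only on $\rho$,
\begin{align}
\mathsf G_\rho(X)\asymp\sum_j a_j,\qquad
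e^{\rho\mathbb H^D_\alpha(X)}\asymp\Big(\sum_j a_j^\alpha\Big)^{1/\alpha}.\label{norms}
\end{align}
Hence $|\Delta_\rho(X)-H_\alpha(\pi)|$ is bounded by a constant depending only on $\rho$.
\end{theorem}

\subsection{Asymptotics for a Stationary Memoryless Source}
The following theorem answers ($\clubsuit$). In it, $|v|$ is the Hamming weight of a binary vector $v$.

\begin{theorem}\label{thMain}
\mbox{}
\begin{itemize}
\item[(i)] Let $\rho>0$ be irrational. For every model, $\phi$ has finitely many maximizers, and there is $\gamma<1$, depending on the model and on $\rho$, such that
\[
\Delta_\rho(X^n)\le\gamma\log n+O(1).
\]
\item[(ii)] Let $\rho=p/q$ with positive integers $p,q$. Let $P$ be uniform on $\X=\Xh=\{0,1\}^q\times\{0,1\}^p$, let $D=1$, and let
\begin{align}
d((u,v),(\hat u,\hat v)):=
\begin{cases}
|u\oplus\hat u|/q+|v|/p,&\hat v=0,\\
2\cdot{\bf 1}\{(u,v)\ne(\hat u,\hat v)\},&\hat v\ne0.
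\end{cases}\label{example}
\end{align}
Then $\mathsf G_\rho(X^n)\asymp n^{(1+\rho)/2}$ and $\Delta_\rho(X^n)=\log n+O(1)$.
\end{itemize}
\end{theorem}

\begin{remark}
The model (\ref{example}) has $R(P)=E=0$. If the value $d=\infty$ is permitted, the full gap also occurs at positive rate. To see this, append an independent uniform $L$-ary symbol that must be reproduced exactly. This adds exactly $n\log L$ to $\mathbb H^D_\alpha(X^n)$ and multiplies $\mathsf G_\rho(X^n)$ by at most $L^{n\rho}$, so the gap does not decrease. We leave open which rational $\rho$ allow the full gap with finite $d$ and $E>0$.
\end{remark}

The proof also gives a property of Marton's exponent that does not mention guessing.

\begin{cor}\label{corMarton}
Let $\rho>0$. There is a model for which $F$ is affine with slope $\rho$ on a nonempty open interval if and only if $\rho$ is rational.
\end{cor}

Next we compute the coefficient of $\log n$ under a regularity condition. Derivatives in $T$ are taken within the probability simplex.

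\begin{condi}\label{cond}
We have $D>0$, and $\phi$ has a unique maximizer $T^*$, with $T^*\ne P$. The function $R$ is $C^2$ near $T^*$, and the Hessian of $\phi$ at $T^*$ is negative definite on the kernel of $\nabla R(T^*)$.
\end{condi}

The Hessian may thus be degenerate in one direction.

\begin{theorem}\label{thOrder}
Assume Condition \ref{cond}, and suppose that, for some $m\ge2$,
\begin{align}
F(r)-(\rho r-E)\asymp|r-r^*|^m\quad\text{near }r^*:=R(T^*).\label{contact}
\end{align}
Then
\[
\Delta_\rho(X^n)=\Big(1-\frac1m\Big)\log n+O(1),\qquad
\mathsf G_\rho(X^n)\asymp n^{\frac{1+\rho}2-\frac1m}e^{nE}.
\]
\end{theorem}

If the whole Hessian is negative definite, then $m=2$, and the source lies midway between the two bounds of \cite{SM}. Higher orders occur for every $\rho$.

\begin{theorem}\label{thAll}
For every $\rho>0$, $D\in(0,1)$ and integer $k\ge1$, there is a model with a $\{0,1\}$-valued distortion measure and $R(P)>0$ such that
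\[
\Delta_\rho(X^n)=\Big(1-\frac1{2k}\Big)\log n+O(1).
\]
\end{theorem}

\begin{remark}
By Theorems \ref{thSM}, \ref{thMain} and \ref{thAll}, the supremum of $\limsup_n\Delta_\rho(X^n)/\log n$ over all models equals $1$ for every $\rho>0$. It is attained exactly when $\rho$ is rational.
\end{remark}

\section{Proofs of the Main Results}\label{proofs}
\subsection{Proof of Theorem \ref{thOne}}
We use the dyadic argument familiar from nonlinear approximation \cite{DeVore}. Every guessing function satisfies
\[
G^\rho\ge(1-2^{-\rho})\sum_j2^{j\rho}{\bf 1}\{G\ge2^j\},
\]
and $\mathbb P[G\ge2^j]\ge\epsilon(2^j-1)$. Thus $\mathsf G_\rho\ge(1-2^{-\rho})\sum_ja_j$.

Next, let $p_1\ge p_2\ge\cdots$ be the probabilities of a reproduction within distortion $D$. Then $\epsilon(2^j-1)\le\sum_{i\ge2^j}p_i\le\sum_{k\ge j}2^kp_{2^k}$. Since $\rho\alpha=1-\alpha$ and $t\mapsto t^\alpha$ is subadditive,
\[
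\sum_ja_j^\alpha\le\sum_k2^{k\alpha}p_{2^k}^\alpha\sum_{j\le k}2^{j(1-\alpha)}
\le\frac{\sum_k2^kp_{2^k}^\alpha}{1-2^{\alpha-1}}
\le\frac{2\sum_ip_i^\alpha}{1-2^{\alpha-1}}.
\]

For the opposite bounds, concatenate codebooks ${\cal C}_1,{\cal C}_2,\ldots$, where ${\cal C}_j$ attains $\epsilon(2^j-1)$. The first success falls in ${\cal C}_{j+1}$ with probability at most $\epsilon(2^j-1)$, and in that case $G\le2^{j+2}$. Hence $\mathsf G_\rho\le4^\rho\sum_ja_j$. If $\hat X$ is the first successful guess, concavity gives
\[
\sum_{\hat x}P_{\hat X}(\hat x)^\alpha\le\sum_j2^{(j+1)(1-\alpha)}\epsilon(2^j-1)^\alpha=2^{1-\alpha}\sum_ja_j^\alpha.
\]
This proves (\ref{norms}). The last assertion follows from $\alpha/(1-\alpha)=1/\rho$.\hfill$\blacksquare$

\subsection{Preliminaries}
From now on, $a_j$ and $\pi_j$ refer to $X^n$. The first lemma locates the scales that matter. It is proved in Appendix \ref{appTypes}.

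\begin{lem}\label{lemTypes}
For every model, $|R(T)-R(T')|\le C|T-T'|^{1/2}$, $a_j=0$ for $j>Cn$, and $\sum_ja_j\ge n^{-C}e^{nE}$. Further, let ${\cal R}\subset\mathbb R$, $\tau\ge n^{-1/2}$ and $\eta>0$ be such that $\phi(T)\le E-\eta$ whenever $\dist(R(T),{\cal R})\ge\tau$. Then
\[
a_j\le n^Ce^{n(E-\min\{\eta,\rho\tau\})}\quad\text{whenever }\dist\Big(\frac{j\log2}n,{\cal R}\Big)\ge2\tau.
\]
\end{lem}

Now let $D>0$. For $s\ge0$ and a distribution $Q$ on $\Xh$, put
\[
A_{x\hat x}:=e^{-s(d(x,\hat x)-D)},\qquad z_x:=\sum_{\hat x}A_{x\hat x}Q(\hat x),\qquad\jmath(x):=-\log z_x .
\]
The parametric form of the rate-distortion function \cite{CK} is
\[
R(T)=\max_{s\ge0}R_s(T),\qquad R_s(T):=\min_Q\sum_xT(x)\jmath(x).
\]
Each $R_s$ is concave, $R_0=0$, and $R_s\le\log|\Xh|-sD$. We may therefore restrict $s$ to $[0,S]$, where $S>D^{-1}\log|\Xh|$. As in Blahut's exponent \cite{Blahut}, define
\[
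\psi(s):=\min_Q\log\sum_xP(x)z_x^{-\rho},\qquad T_s(x):=P(x)z_x^{-\rho}e^{-\psi(s)},
\]
where $T_s$ uses the minimizing $z$. This $z$ is unique by strict convexity, so $T_s$ is continuous in $s$. The Kuhn--Tucker condition for the minimum is, with $T=T_s$,
\begin{align}
\sum_x\frac{T(x)}{z_x}A_{x\hat x}\le1\quad\text{for all }\hat x,\quad\text{with equality if }Q(\hat x)>0.\label{KT}
\end{align}
This is also the condition for $Q$ to attain $R_s(T)$. Using this $Q$ in $R_s(T)$, we obtain for every $T$
\begin{align}
\rho R_s(T)-\KL(T\|P)\le\psi(s)-\KL(T\|T_s),\quad\text{with equality at }T=T_s.\label{ridge}
\end{align}
Hence $E=\max_s\psi(s)$, and the maximizers of $\phi$ are the $T_s$ with $\psi(s)=E$.

The next lemma is the tilted-information converse of \cite{KV}, sharpened by a two-dimensional concentration estimate. It is proved in Appendix \ref{appConv}.

\begin{lem}\label{lemConv}
Let ${\cal K}$ be a compact set of triples $(T,s,Q)$ that satisfy (\ref{KT}). Suppose that on ${\cal K}$ we have $T>0$, $s>0$ and $R(T)>0$, that $\jmath$ is not constant in $x$, and that $\log(T/P)$ is an affine function of $\jmath$. Then, uniformly on ${\cal K}$, with $r=\sum_xT(x)\jmath(x)$,
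\[
\epsilon_n(c\sqrt n\,e^{nr})\ge cn^{-1/2}e^{-n\KL(T\|P)}.
\]
\end{lem}

\subsection{Proof of Theorem \ref{thMain}(i)}\label{secIrr}
We use two published results.
\begin{itemize}
\item[(A)] {\it Ax's theorem} \cite[Theorem 3]{Ax}. If $y_1,\ldots,y_k$ are real analytic on an open interval and are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(y_1,\ldots,y_k,e^{y_1},\ldots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.
\item[(B)] {\it Subanalytic geometry} \cite{DM}. Sets and functions defined by finitely many equations, inequalities and quantifiers from polynomials and from analytic functions on compact boxes are (globally) subanalytic. A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. A subanalytic family of nonempty sets indexed by an interval has a subanalytic selection, which is analytic off a finite set. If $f,g$ are continuous subanalytic functions on a compact interval and $f^{-1}(0)\subset g^{-1}(0)$, then $|f|\ge c|g|^m$ for some $c,m>0$ (\L ojasiewicz's inequality).
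\end{itemize}
On $[0,S]$ the $z_x$ stay in a compact subset of $(0,\infty)$. Thus $\psi$, $T_s$ and the family of minimizing $Q$ are subanalytic, for every real $\rho>0$. The key step is the following.

\begin{lem}\label{lemRigid}
Let $D>0$ and let $\rho$ be irrational. If $\psi$ is constant on a subinterval of $[0,S]$, then so is $T_s$. Consequently $T_s$ takes finitely many values on each level set of $\psi$.
\end{lem}

\begin{IEEEproof}
By (B) and continuity, it suffices to treat an open interval $I$ on which $\psi$ is constant and some minimizer $Q(s)$ is analytic with fixed support. Regard $Q(\hat x)$, $z_x$, $T_x:=T_s(x)$ and $w_x:=T_x/z_x$ as elements of the field $\mathbb K$ of quotients of real analytic functions on $I$. Let $\lambda_1,\ldots,\lambda_l$ be a $\mathbb Z$-basis of the additive group generated by the numbers $d(x,\hat x)-D$. The subfield
\[
\mathbb F:=\mathbb R(e^{\lambda_1s},\ldots,e^{\lambda_ls})
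\]
contains every $A_{x\hat x}$ and is mapped into itself by $\partial:=d/ds$.

{\it Step 1: each $T_x$ and $z_x$ is algebraic over $\mathbb F$.}
Let ${\cal D}$ be the $\mathbb K$-vector space of derivations of $\mathbb K$ that vanish on $\mathbb F$, and let $\delta\in{\cal D}$. On the support of $Q$, (\ref{KT}) gives $\sum_xw_xA_{x\hat x}=1$, and hence $\sum_x(\delta w_x)A_{x\hat x}=0$. Also $\delta z_x=\sum_{\hat x}A_{x\hat x}\delta Q(\hat x)$ and $\sum_{\hat x}\delta Q(\hat x)=0$. Therefore
\begin{align}
\sum_xw_x\,\delta z_x=0,\qquad\sum_x\delta w_x\,\delta z_x=0.\label{orth}
\end{align}
For any derivation $\delta$, define $\omega(\delta)\in\mathbb K^{\X}$ by
\[
\omega(\delta)_x:=\frac{\delta T_x}{T_x}+\rho\,\frac{\delta z_x}{z_x}.
\]
Since $\psi$ is constant, so is $T_xz_x^\rho$, and thus $\omega(\partial)=0$. For $\delta\in{\cal D}$, (\ref{orth}) and $\sum_xT_x=1$ give $\sum_xT_x\omega(\delta)_x=0$.

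We show, by a device like that of \cite{Ax}, that the $\mathbb K$-subspace $\omega({\cal D})$ has a basis of real vectors. If $\delta\in{\cal D}$, then $[\partial,\delta]=\partial\delta-\delta\partial\in{\cal D}$. The identity
\[
\partial(\delta f/f)-\delta(\partial f/f)=[\partial,\delta]f/f
\]
and $\omega(\partial)=0$ yield $\partial\omega(\delta)=\omega([\partial,\delta])$. So $\omega({\cal D})$ is closed under $\partial$. Take its basis in reduced echelon form. The derivative of a basis vector lies in $\omega({\cal D})$ and vanishes at all pivot positions. It is therefore zero, as required.

Each basis vector $b$ satisfies $\sum_xb_xT_x=0$. As $b$ is real, $\sum_xb_x\delta T_x=0$ for all $\delta\in{\cal D}$. Using $\delta T_x=z_x\delta w_x+w_x\delta z_x$ and (\ref{orth}), we get
\[
0=\sum_x\delta T_x\,\omega(\delta)_x=\sum_x\frac{(\delta T_x)^2}{T_x}+\rho\sum_xT_x\Big(\frac{\delta z_x}{z_x}\Big)^2.
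\]
Every term is a real function that is nonnegative off its poles. Hence $\delta T_x=\delta z_x=0$ for all $\delta\in{\cal D}$. In characteristic zero, an element transcendental over $\mathbb F$ is sent to $1$ by some $\delta\in{\cal D}$. This completes Step 1.

{\it Step 2: each $y:=\log z_x$ is affine in $s$.}
Consider the $l+2$ functions $\lambda_1s,\ldots,\lambda_ls,y,-\rho y$. Their exponentials are algebraic over $\mathbb F$ by Step 1, because $e^{-\rho y}$ is a constant multiple of $T_x$. The field in (A) is thus algebraic over $\mathbb F(s,y)$ and has transcendence degree at most $l+2$. By (A), there are rationals $\beta,\beta',\beta_1,\ldots,\beta_l$, not all zero, for which
\[
(\beta-\beta'\rho)\,y+\Big(\sum_i\beta_i\lambda_i\Big)s
\]
is constant. The $\lambda_i$ are linearly independent over $\mathbb Q$, so $(\beta,\beta')\ne(0,0)$. Since $\rho$ is irrational, $\beta-\beta'\rho\ne0$. Thus $y$ is affine.

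It follows that $T_x=c_xe^{\mu_xs}$ with $c_x>0$. Differentiating $\sum_xT_x=1$ twice gives $\sum_x\mu_x^2T_x=0$, so $T_s$ is constant.
\end{IEEEproof}

Let ${\cal T}$ be the set of maximizers of $\phi$. If $D>0$, it is finite by Lemma \ref{lemRigid}. By (B), $E-\psi(s)\ge c\,\dist(T_s,{\cal T})^m$ for some $m\ge2$. Apply (\ref{ridge}) with an $s$ that attains $R(T)$, and use Pinsker's inequality. This gives
\begin{align}
E-\phi(T)\ge c\,\dist(T,{\cal T})^m\quad\text{for all }T.\label{loj}
\end{align}
If $D=0$, then $R(T)=\min_Q\{-\sum_xT(x)\log Q(\{\hat x:d(x,\hat x)=0\})\}$ is concave. So $\phi$ is strongly concave, ${\cal T}$ is one point, and (\ref{loj}) holds with $m=2$.

In both cases, Lemma \ref{lemTypes} applies with the finite set ${\cal R}=R({\cal T})$, $\tau=n^{-1/(4m)}$ and $\eta=c\tau^{2m}$. Put $\gamma:=1-1/(4m)$. We obtain a set $J$ of indices with
\begin{align}
|J|\le Cn^\gamma,\qquad\sum_{j\notin J}a_j\le e^{nE-c\sqrt n}.\label{local}
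\end{align}
Since $\sum_ja_j\ge n^{-C}e^{nE}$ and only $O(n)$ terms are nonzero, $\sum_j\pi_j^\alpha\le|J|^{1-\alpha}+o(1)$. Theorem \ref{thOne} finishes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thMain}(ii)}\label{secRat}
First we bound $\mathsf G_\rho$ from above, using independent random guesses. In each guess, $\hat u^n$ is uniform, and $\hat v_i=0$ except at $p$ randomly chosen positions, where $\hat v_i$ is uniform. Let $k=np\theta$ be the number of zeros among the $np$ bits of $v^n$. A guess with $\hat v^n=0$ succeeds if and only if $\hat u^n$ has at most $nq\theta$ wrong bits. For $\theta\ge1/2$, the success probability is therefore at least $c$.

For $\theta<1/2$, more than $n/2$ positions have $v_i\ne0$. With probability at least $c$, all $p$ chosen positions are of this kind and are reproduced exactly, which saves at least one unit of distortion. Let $\kappa(\theta):=\log2-h(\theta)$, where $h$ is the binary entropy. By Stirling's formula, the success probability is at least
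\[
c\,\mathbb P\big[{\rm Bin}(nq,\tfrac12)\le\lceil nq\theta\rceil\big]\ge cn^{-1/2}e^{-nq\kappa(\theta)},
\]
and this value of $k$ has probability at most $C(1+k)^{-1/2}e^{-np\kappa(\theta)}$. A geometric variable with success probability $\sigma$ has $\rho$-th moment at most $C\sigma^{-\rho}$. Since $q\rho=p$, the exponentials cancel:
\begin{align}
\mathsf G_\rho(X^n)\le C+Cn^{\rho/2}\sum_{k<np/2}(1+k)^{-1/2}\le Cn^{(1+\rho)/2}.\label{upper}
\end{align}

For the lower bound, let $Q$ be uniform on $\{\hat v=0\}$. Then
\[
z_{(u,v)}=e^{s(1-|v|/p)}\Big(\frac{1+e^{-s/q}}2\Big)^q,\qquad
\sum_xP(x)z_x^{-\rho}=e^{-\rho s}\Big(\frac{1+e^{s/q}}{1+e^{-s/q}}\Big)^p=1.
\]
Thus $\psi\le0$ and $E=0$. Put $T(x)=P(x)z_x^{-\rho}$. By symmetry, (\ref{KT}) holds with equality for $\hat v=0$. For $\hat v\ne0$, its left side is $\sum_xP(x)z_x^{-1-\rho}A_{x\hat x}$. At $s=0$ this has value $1$ and derivative $2^{1-p-q}-1<0$. So (\ref{KT}) holds for $s$ in some interval $[0,2s_1]$ with $s_1>0$, and $T=T_s$ there.

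Under $T_s$, $u$ is uniform and the bits of $v$ are independent with mean $1/(1+e^{-s/q})$. Hence
\[
r(s):=\sum_xT_s(x)\jmath(x)=\KL(T_s\|P)/\rho
\]
is continuous and strictly increasing, with $r(0)=0$ and $R(T_s)\ge R_s(T_s)=r(s)$. Lemma \ref{lemConv} applies for $s\in[s_1,2s_1]$. It gives $a_j\ge cn^{(\rho-1)/2}$ for at least $cn$ indices $j$. By (\ref{norms}) and (\ref{upper}), $\mathsf G_\rho(X^n)\asymp n^{(1+\rho)/2}$, and $\pi_j\ge c/n$ for these indices. So $H_\alpha(\pi)\ge\log n-C$. Theorems \ref{thSM} and \ref{thOne} give the claim.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{corMarton}}
In Sec.~\ref{secRat}, $E=0$ gives $F(r)\ge\rho r$, and the $T_s$ give equality on $[0,r(2s_1)]$.

Conversely, let $\rho$ be irrational, and suppose that $F(r)=\rho r-E_0$ on an open interval. First let $D>0$. For $r$ in the interval, choose $T$ attaining $F(r)$ and $s$ attaining $R(T)$. The function $F_s(r'):=\min\{\KL(T'\|P):R_s(T')\ge r'\}$ is convex, is at least $F$, and equals $F$ at $r$. So $F_s(r')\ge\rho r'-E_0$ near $r$, and hence everywhere. It follows that $T$ maximizes $\rho R_s-\KL(\cdot\|P)$, with value $E_0$. By (\ref{ridge}), $\psi(s)=E_0$ and $T=T_s$.

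Lemma \ref{lemRigid} allows only finitely many such $T$. But $\KL(T\|P)=F(r)$ takes infinitely many values, a contradiction. If $D=0$, the same argument with the concave function $R$ in place of $R_s$ shows that $T$ is the unique maximizer of $\phi$, again a contradiction.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thOrder}}\label{secOrder}
The point $T^*$ is one of the $T_s$, so it has full support. Since $T^*\ne P$ and $E\ge0$, we have $r^*>0$ and $\rho\nabla R(T^*)=\nabla\KL(T^*\|P)\ne0$. Take $R$ as one of the local coordinates and apply the implicit function theorem to the derivatives of $\phi$ in the others. We obtain a $C^1$ curve $r\mapsto T^r$ through $T^*$ such that $R(T^r)=r$ and, for $T$ near $T^*$,
\begin{align}
\KL(T\|P)\ge\KL(T^{R(T)}\|P)+c\,|T-T^{R(T)}|^2.\label{quad}
\end{align}
The function $\KL(T^r\|P)$ has derivative $\rho$ at $r^*$, and $T^*$ is the only maximizer of $\phi$. Therefore $F(r)=\KL(T^r\|P)$ near $r^*$.

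For $T$ near $T^*$, the function $\sum_xT(x)\jmath(x)$ is concave in $s\in[0,S]$ and convex in $Q$, so it has a saddle point $(s,Q)$. Its value is $R(T)>0$, so $0<s<S$. The saddle point satisfies (\ref{KT}) and
\begin{align}
\sum_{x,\hat x}T(x)W(\hat x|x)d(x,\hat x)=D,\qquad W(\hat x|x):=Q(\hat x)A_{x\hat x}/z_x.\label{meanD}
\end{align}
If $z'$ comes from $s$ and another $Q'$, then (\ref{KT}) gives $\sum_xT(x)z'_x/z_x\le1$. By Jensen's inequality, for all $T'$,
\begin{align}
R(T')\ge R_s(T')\ge\sum_xT'(x)\jmath(x)-\KL(T'\|T),\label{semi}
\end{align}
with equality at $T'=T$. Hence $\nabla R(T)=\jmath$ up to an additive constant, and $\jmath$ is not constant.

At $T=T^r$, the Lagrange condition says that $\log(T/P)$ is affine in $\jmath$. The saddle triples $(T^r,s,Q)$ form a compact set when $r$ ranges over a small closed interval around $r^*$. So Lemma \ref{lemConv} applies. Appendix \ref{appAch} proves the matching bound.

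\begin{lem}\label{lemAch}
Under Condition \ref{cond}, $\epsilon_n(\sqrt n\,e^{nr})\le Cn^{-1/2}e^{-nF(r)}$ uniformly for $r$ near $r^*$.
\end{lem}

As $F$ is Lipschitz near $r^*$, constant factors in the argument of $\epsilon_n$ do not matter. Thus
\[
a_j\asymp n^{(\rho-1)/2}e^{n(\rho r-F(r))}\quad\text{when }2^j=\sqrt n\,e^{nr}\text{ and }r\text{ is near }r^*.
\]
The other $a_j$ are at most $e^{n(E-c)}$ by Lemma \ref{lemTypes}. The values of $r$ are spaced by $(\log2)/n$. By (\ref{contact}), for $\beta\in\{1,\alpha\}$,
\[
\sum_ja_j^\beta\asymp\big(n^{(\rho-1)/2}e^{nE}\big)^\beta\,n^{1-1/m}.
\]
Now apply Theorem \ref{thOne}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thAll}}
A continuum of source letters could make $\psi$ flat for any $\rho$. We approximate that continuum by Gaussian quadrature.

{\it Step 1: a quadrature with rational nodes.}
Let $V$ have the beta distribution with parameters $\rho D$ and $\rho(1-D)$. Euler's integral gives $\mathbb E[(1-V+tV)^{-\rho}]=t^{-\rho D}$ for $t>0$. For a probability measure $\nu$ on $(0,1)$, put
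\[
g_\nu(t):=t^{\rho D}\int(1-v+tv)^{-\rho}\,\nu(dv).
\]
Let $\nu_0$ be the $k$-point Gauss rule for $V$. Its weights are positive and its nodes lie in $(0,1)$. For smooth $f$, the error $\mathbb E f(V)-\int f\,d\nu_0$ is a fixed positive multiple of $f^{(2k)}$ at some point of $[0,1]$ \cite{Gautschi}. For $f(v)=(1-v+tv)^{-\rho}$, this derivative is a positive constant times $(t-1)^{2k}(1-v+tv)^{-\rho-2k}$. So $\nu=\nu_0$ satisfies
\begin{align}
g_\nu(t)<1\ \text{ for }t\ne1,\qquad 1-g_\nu(t)\asymp(t-1)^{2k}\ \text{ near }t=1.\label{gauss}
\end{align}

We now make the nodes rational. Since $V$ has a density, the vector of its first $2k-1$ moments is interior to the convex hull of the curve $(v,\ldots,v^{2k-1})$, $0<v<1$. It is therefore interior to the hull of the points with $v$ in some finite set ${\cal V}$ of rationals. Move the nodes of $\nu_0$ by at most $\eta^2$ to rationals, obtaining $\nu_0'$. For small $\eta>0$, there is a probability measure $\nu_1$ with support ${\cal V}$ such that $\nu:=(1-\eta)\nu_0'+\eta\nu_1$ has the same first $2k-1$ moments as $V$. Then $g_\nu-1$ vanishes to order at least $2k$ at $t=1$.

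As $\eta\to0$, $g_\nu\to g_{\nu_0}$ with all derivatives on compact subsets of $(0,\infty)$. Also, $g_\nu(t)\to0$ as $t\to0$ or $t\to\infty$, uniformly in small $\eta$. So (\ref{gauss}) holds for small $\eta$. Fix such a $\nu$, with rational atoms $v_i$ (at least two) and weights $\nu(v_i)$. Its mean is $D$.

{\it Step 2: the model.}
Choose $s_0>0$ with $e^{s_0}$ an integer so large that all the rationals
\[
b_i:=\frac{v_ie^{s_0}}{1-v_i+v_ie^{s_0}}\in(0,1)
\]
exceed $D$. Let $L$ be a common denominator of the $b_i$. The source letters are the pairs $(i,u)$ with $u\in\mathbb Z_L$. Let $\Xh=\mathbb Z_L$ and
\[
P(i,u)\propto\nu(v_i)(1-v_i+v_ie^{s_0})^{-\rho},\qquad
d((i,u),\hat x):={\bf 1}\{(u-\hat x)\bmod L<b_iL\}.
\]
Every fixed $\hat x$ has mean distortion above $D$, so $R(P)>0$. By symmetry and convexity, the uniform $Q$ attains $\psi(s)$. Therefore
\[
z_{(i,u)}=e^{sD}\,\frac{1-v_i+v_ie^{s_0-s}}{1-v_i+v_ie^{s_0}},\qquad
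\psi(s)=\psi(s_0)+\log g_\nu(e^{s_0-s}).
\]
By (\ref{gauss}), $s_0$ is the only maximizer of $\psi$. So $T^*(i,u)=\nu(v_i)/L$ is the only maximizer of $\phi$, and $T^*\ne P$.

{\it Step 3: the hypotheses of Theorem \ref{thOrder}.}
For general $Q$, we have $z_x=e^{sD}(1-(1-e^{-s})\mu_x)$, where $\mu_x=\sum_{\hat x}Q(\hat x)d(x,\hat x)$. The vector $\mu$ ranges over a polytope, and the uniform $Q$ gives a relative interior point $\mu^*$. Since $\nu$ has mean $D$, $(s_0,\mu^*)$ is a critical point of $\sum_xT^*(x)\jmath(x)$. The Hessian there is negative in $s$ and positive definite in $\mu$, and hence nonsingular. By the implicit function theorem, the critical point persists analytically for $T$ near $T^*$. It is a saddle point, by concavity and convexity. So $R$ is analytic near $T^*$, with gradient $\jmath$.

At $s_0$, the curve $T_s$ has tangent $\dot T(i,u)=\rho(v_i-D)T^*(i,u)$. Thus
\begin{align}
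\frac d{ds}R(T_s)\Big|_{s_0}=\rho\,{\rm Cov}_{v\sim\nu}\big(v,\log(1-v+ve^{s_0})\big)>0.\label{trans}
\end{align}
Moreover, (\ref{ridge}) and (\ref{gauss}) give
\begin{align}
E-\phi(T)\ge c\min_{s\in[0,S]}\big\{(s-s_0)^{2k}+|T-T_s|^2\big\},\qquad E-\phi(T_s)\le C(s-s_0)^{2k}.\label{two}
\end{align}
The first inequality shows that the Hessian of $\phi$ at $T^*$ is negative in every direction not parallel to $\dot T$. With (\ref{trans}), this gives Condition \ref{cond}. The same inequality gives $E-\phi(T)\ge c|T-T^*|^{2k}\ge c|R(T)-r^*|^{2k}$ near $T^*$. This is the lower bound in (\ref{contact}) with $m=2k$. The upper bound follows from (\ref{trans}) and the second inequality in (\ref{two}). Theorem \ref{thOrder} completes the proof.\hfill$\blacksquare$

\section{Extension: Guessing with Side Information}\label{ext}
Let $(X^n,Y^n)$ be a stationary memoryless pair on finite alphabets, and let the list depend on $Y^n$. The quantity $\mathbb H^D_\alpha(X|Y)$ of \cite{SM} is the least Arimoto--R\'enyi conditional entropy of a reproduction within distortion $D$. Both optimizations split over the values of $Y$:
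\[
\mathsf G_\rho(X|Y)=\sum_yP_Y(y)\mathsf G_\rho(X|Y=y),\qquad
e^{\rho\mathbb H^D_\alpha(X|Y)}=\sum_yP_Y(y)e^{\rho\mathbb H^D_\alpha(X|Y=y)}.
\]
Put $\Delta_\rho(X|Y):=\mathbb H^D_\alpha(X|Y)-\frac1\rho\log\mathsf G_\rho(X|Y)$. For rational $\rho$, the model (\ref{example}) with constant $Y$ has the full gap. For irrational $\rho$, side information does not make the full gap possible.

\begin{theorem}
Let $\rho>0$ be irrational. For every $P_{XY}$, $d$ and $D$, there is $\gamma<1$ such that $\Delta_\rho(X^n|Y^n)\le\gamma\log n+O(1)$.
\end{theorem}

\begin{IEEEproof}
Consider an auxiliary model with source $(X,Y)$. Its reproduction letters are the maps $f:{\cal Y}\to\Xh$, and its distortion is $d(x,f(y))$. Its rate-distortion function is the conditional rate-distortion function. Indeed, $I(X,Y;f)\ge I(X;f(Y)|Y)$, with equality if $f(Y)=\hat X$ and the other values $f(y')$ are drawn independently from $P_{\hat X|Y=y'}$. Let $a_j$, $E$, $\gamma$ and $J$ in (\ref{local}) refer to this model.

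Let $a_j(y^n)$ refer to the law of $X^n$ given $Y^n=y^n$. An auxiliary codebook yields a codebook for each $y^n$, so $\mathbb E[a_j(Y^n)]\le a_j$. Given $y^n$, one ball contains at most a fraction $n^Ce^{-nR(T)}$ of the $x^n$ having joint type $T$ with $y^n$. The lower bound in Appendix \ref{appTypes} therefore gives $\mathbb E\sum_ja_j(Y^n)\ge n^{-C}e^{nE}$. Since only $O(n)$ terms are nonzero, H\"older's inequality gives
\[
\Big(\sum_ja_j(y^n)^\alpha\Big)^{1/\alpha}\le C|J|^\rho\sum_ja_j(y^n)+Cn^\rho\sum_{j\notin J}a_j(y^n).
\]
Average over $y^n$ and use (\ref{norms}) and (\ref{local}). We obtain $e^{\rho\mathbb H^D_\alpha(X^n|Y^n)}\le Cn^{\rho\gamma}\mathsf G_\rho(X^n|Y^n)$.
\end{IEEEproof}

\appendix
\subsection{Proof of Lemma \ref{lemTypes}}\label{appTypes}
We use the method of types \cite{CK}. Let $W$ attain $R(T)$, and let $|T-T'|\le\zeta\le1/2$. Keep the joint mass $\min\{T(x),T'(x)\}W(\hat x|x)$, and send the rest of $T'$ to letters of zero distortion. The resulting joint law has mean distortion at most $D$. By continuity of entropy and symmetry, $|R(T)-R(T')|\le C\zeta\log(1/\zeta)$.

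If $T$ is a type, round the numbers $nT(x)W(\hat x|x)$ down and treat the remainder in the same way. This gives a joint type with distortion at most $D$ and mutual information at most $R(T)+C(\log n)/n$. Random covering then covers the type class with $n^Ce^{nR(T)}$ balls.

Conversely, one ball contains at most a fraction $n^Ce^{-nR(T)}$ of a type class. Take a type $T$ within $O(1/n)$ of a maximizer of $\phi$, and the largest $j$ with $(2^j-1)n^Ce^{-nR(T)}\le1/2$. At least half of the class stays uncovered, so $a_j\ge n^{-C}e^{nE}$ with a larger $C$. Also, $a_j=0$ once $2^j>|\X|^n$.

Finally, put $r_j=(j\log2)/n$. With $2^j-1$ balls we can cover all classes with $R(T)<r_j-C(\log n)/n$. Hence
\[
a_j\le n^C\max_{T:\,R(T)\ge r_j-C(\log n)/n}e^{n[\phi(T)-\rho(R(T)-r_j)]}.
\]
If $\dist(r_j,{\cal R})\ge2\tau$, every $T$ in this maximum satisfies $R(T)\ge r_j+\tau$ or $\dist(R(T),{\cal R})\ge\tau$. The stated bound follows.\hfill$\blacksquare$

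\subsection{Proof of Lemma \ref{lemConv}}\label{appConv}
All constants below are uniform on ${\cal K}$, by compactness. Fix a small $\eta>0$ and a large $C_0$. Let ${\cal L}$ be the set of $x^n$ whose type is within $\eta$ of $T$ and which satisfy $|\sum_i\jmath(x_i)-nr|\le C_0$. The Berry--Esseen theorem and Hoeffding's inequality give $T^n({\cal L})\ge cn^{-1/2}$. Since $\log(T/P)$ is affine in $\jmath$, we have $P^n\asymp e^{-n\KL(T\|P)}T^n$ on ${\cal L}$. It therefore suffices to show that every ball ${\cal B}$ satisfies
\begin{align}
T^n({\cal L}\cap{\cal B})\le Cn^{-1}e^{-nr}.\label{ball}
\end{align}

Let ${\cal B}$ have center $\hat x^n$ and meet ${\cal L}$. Call a letter frequent if it occurs at least $\eta n$ times in $\hat x^n$. Suppose that the columns $d(\cdot,a)$ of all frequent letters $a$ differ by constants, and let $a_0$ give the smallest column. Since $R(T)>0$, we have $\sum_xT(x)d(x,a_0)\ge D+c$. Then $d_n(x^n,\hat x^n)\ge n(D+c-C\eta)>nD$ on ${\cal L}$, a contradiction. So there are frequent letters $a,a'$ for which $d(\cdot,a)-d(\cdot,a')$ is not constant.

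Consider the vectors
\[
\big(d(x,b)-d(x',b),\ \jmath(x)-\jmath(x')\big),\qquad x,x'\in\X,\quad b\in\{a,a'\}.
\]
They span $\mathbb R^2$. Indeed, a linear functional that vanishes on them has first coefficient zero by the choice of $a,a'$, and then second coefficient zero because $\jmath$ is not constant. Choose two of them, $e_1$ and $e_2$, with $|\det(e_1,e_2)|\ge c$.

Let $V_b$ be the distribution on $\X$ proportional to $T(x)A_{xb}/z_x$. All its entries are at least some $\beta>0$. By (\ref{KT}),
\begin{align}
T^n(x^n)\le e^{-\sum_i\jmath(x_i)+s(d_n(x^n,\hat x^n)-nD)}\prod_iV_{\hat x_i}(x_i).\label{change}
\end{align}
Draw $X_i\sim V_{\hat x_i}$ independently. Reserve two disjoint sets of $\lfloor\eta n/2\rfloor$ positions that carry the reproduction letters of $e_1$ and $e_2$, respectively. At each reserved position, $X_i$ may be generated with probability $2\beta$ by a fair coin between the two corresponding source letters.

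Condition on everything except the outcomes of these coins. The pair $(d_n(X^n,\hat x^n),\sum_i\jmath(X_i))$ is then a constant plus $K_1e_1+K_2e_2$, where $K_1,K_2$ are independent symmetric binomials. Except with probability $e^{-cn}$, both have at least $cn$ trials. A $1\times2C_0$ box contains $O(1)$ points of any translate of $\mathbb Ze_1+\mathbb Ze_2$. So every such box has probability at most $C/n$.

Sum (\ref{change}) over the parts of ${\cal L}$ with $nD-d_n\in[k,k+1)$, $k=0,1,\ldots$. The result is at most $Cn^{-1}e^{-nr}\sum_ke^{-sk}$, which proves (\ref{ball}).\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lemAch}}\label{appAch}
Let $N=|\X|$, and let ${\cal N}$ be a small closed ball of distributions around $T^*$. We start with a ball-probability estimate of the kind used in \cite{ZYW,KV}. Let $(s,Q)$ be a saddle point for $T'\in{\cal N}$, and let $x^n$ have type $T\in{\cal N}$ with $|T-T'|\le n^{-1/2}$. With $W$ as in (\ref{meanD}),
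\[
Q^n[d_n(x^n,\hat X^n)\le nD]=e^{-\sum_i\jmath(x_i)}\,\mathbb E_W\big[e^{s(d_n-nD)}{\bf 1}\{d_n\le nD\}\big].
\]
Under $W$, the mean of $d_n$ is $nD+O(\sqrt n)$. Its variance is of order $n$, uniformly by compactness. Indeed, zero variance would make each $d(x,\cdot)$ constant on the support of $Q$, and (\ref{meanD}) would give $R(T')=0$. By the Berry--Esseen theorem, $d_n\in[nD-C_0,nD]$ with probability at least $cn^{-1/2}$ when $C_0$ is large. By (\ref{semi}), $\sum_i\jmath(x_i)\le nR(T)+C$. Hence
\begin{align}
Q^n[d_n(x^n,\hat X^n)\le nD]\ge cn^{-1/2}e^{-nR(T)}.\label{hit}
\end{align}

Take a maximal $n^{-1/2}$-separated subset of ${\cal N}$, and give its point $T'$ the weight $(1+n|T'-T^r|^2)^{-N}$. These weights have bounded sum. Draw half of the $\sqrt n\,e^{nr}$ codewords independently from the corresponding normalized mixture of the measures $Q^n$. For a type $T\in{\cal N}$, put
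\[
\ell:=n(R(T)-r),\qquad\xi:=\sqrt n\,|T-T^r|.
\]
By (\ref{hit}), a sequence of type $T$ stays uncovered with probability at most
\begin{align}
\exp\big(-c(1+\xi^2)^{-N}e^{-\ell}\big)\le\min\big\{1,\,C(1+\xi^2)^{2\rho N}e^{2\rho\ell}\big\}.\label{miss}
\end{align}

The type class has probability at most $Cn^{-(N-1)/2}e^{-n\KL(T\|P)}$. Recall that $F'(r^*)=\rho$ and that $T^r$ is Lipschitz in $r$. If ${\cal N}$ is small and $r$ is close to $r^*$, then (\ref{quad}) gives
\[
n\KL(T\|P)\ge nF(r)+\rho\ell-\tfrac\rho2|\ell|+c\xi^2.
\]
With (\ref{miss}), the expected uncovered probability from this class is at most
\[
Cn^{-(N-1)/2}e^{-nF(r)}e^{-\rho|\ell|/2-c\xi^2}.
\]
In some direction that moves mass from one letter to another, the derivative of $R$ is bounded away from zero on ${\cal N}$. So, for $t\ge1$, at most $C(t\sqrt n)^{N-2}$ types have $\xi\le t$ and $\ell$ in a given unit interval. Summing over the types in ${\cal N}$ gives $Cn^{-1/2}e^{-nF(r)}$.

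Outside ${\cal N}$, we have $\phi\le E-\eta$ for some $\eta>0$. By Appendix \ref{appTypes}, the other half of the codewords suffices to cover all classes with $R(T)\le r-C(\log n)/n$. Every remaining type outside ${\cal N}$ satisfies
\[
\KL(T\|P)\ge\rho r-E+\eta-o(1)\ge F(r)+\eta/2
\]
when $r$ is close enough to $r^*$. The total probability of these types is negligible.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Ahlswede} R. Ahlswede, ``Extremal properties of rate-distortion functions,'' {\it IEEE Trans. Inf. Theory}, vol. 36, no. 1, pp. 166--171, 1990.
\bibitem{Arikan} E. Arikan, ``An inequality on guessing and its application to sequential decoding,'' {\it IEEE Trans. Inf. Theory}, vol. 42, no. 1, pp. 99--105, 1996.
\bibitem{AM} E. Arikan and N. Merhav, ``Guessing subject to distortion,'' {\it IEEE Trans. Inf. Theory}, vol. 44, no. 3, pp. 1041--1056, 1998.
\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' {\it Ann. of Math.}, vol. 93, no. 2, pp. 252--268, 1971.
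\bibitem{Blahut} R. E. Blahut, ``Hypothesis testing and information theory,'' {\it IEEE Trans. Inf. Theory}, vol. 20, no. 4, pp. 405--417, 1974.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{DeVore} R. A. DeVore, ``Nonlinear approximation,'' {\it Acta Numerica}, vol. 7, pp. 51--150, 1998.
\bibitem{DM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' {\it Duke Math. J.}, vol. 84, no. 2, pp. 497--540, 1996.
\bibitem{Gautschi} W. Gautschi, {\it Orthogonal Polynomials: Computation and Approximation}. Oxford Univ. Press, 2004.
\bibitem{Jitsumatsu} Y. Jitsumatsu, ``Computation of the optimal error exponent function for fixed-length lossy source coding in discrete memoryless sources,'' arXiv:2312.03784, 2023.
\bibitem{KV} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' {\it IEEE Trans. Inf. Theory}, vol. 58, no. 6, pp. 3309--3338, 2012.
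\bibitem{Kuzuoka} S. Kuzuoka, ``Asynchronous guessing subject to distortion,'' arXiv:2012.04901, 2020.
\bibitem{Marton} K. Marton, ``Error exponent for source coding with a fidelity criterion,'' {\it IEEE Trans. Inf. Theory}, vol. 20, no. 2, pp. 197--199, 1974.
\bibitem{SJ} S. Saito and H. Joudeh, ``Soft guessing under logarithmic loss allowing errors and variable-length source coding,'' arXiv:2510.09015, 2025.
\bibitem{SM} S. Saito and T. Matsushima, ``Non-asymptotic fundamental limits of guessing subject to distortion,'' in {\it Proc. IEEE Int. Symp. Inf. Theory}, 2019, pp. 652--656; arXiv:1808.06190.
\bibitem{Sason} I. Sason and S. Verd\'u, ``Improved bounds on lossless source coding and guessing moments via R\'enyi measures,'' {\it IEEE Trans. Inf. Theory}, vol. 64, no. 6, pp. 4323--4346, 2018.
\bibitem{SV} W. Szpankowski and S. Verd\'u, ``Minimum expected length of fixed-to-variable lossless compression without prefix constraints,'' {\it IEEE Trans. Inf. Theory}, vol. 57, no. 7, pp. 4017--4025, 2011.
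\bibitem{Tan} V. Y. F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.
\bibitem{ZYW} Z. Zhang, E.-H. Yang, and V. K. Wei, ``The redundancy of source coding with a fidelity criterion---Part one: Known statistics,'' {\it IEEE Trans. Inf. Theory}, vol. 43, no. 1, pp. 71--91, 1997.
\end{thebibliography}

\end{document}
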